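\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Karhunen--Lo\`eve expansions for generalized Wiener bridges\\[1mm]
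of arbitrary rank, and a description of their spectra}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $B$ be a standard Wiener process on $[0,1]$, let $1\leq m\leq\infty$, and let $g_j$, $1\leq j\leq m$, be absolutely continuous functions which vanish at $0$ and have orthonormal derivatives. We give the Karhunen--Lo\`eve expansion of $B_t-\sum_j g_j(t)\int_0^1g_j'(u)\,\dd B_u$ in terms of an explicit matrix of order $m+1$, including multiplicities and norming constants. Barczy and Lovas treated $m=1$ with a twice continuously differentiable function. For every $m$ we then determine which infinite sequences occur as the positive eigenvalues, and which multiplicities of the eigenvalue zero can accompany them. In particular, a non-increasing positive sequence $(\lambda_k)$ occurs if and only if the numbers $\theta_k=\frac{1}{\pi\sqrt{\lambda_k}}-k+\frac12$ satisfy $0\leq\theta_k\leq m$ and $\sum_k\min\{\theta_k,1\}/k=\infty$. We deduce this from a converse of Cauchy's interlacing theorem for injective positive compact operators, which we prove in every finite or infinite codimension.
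\end{abstract}

\section{Introduction}

This paper concerns the Karhunen--Lo\`eve (KL) expansion of a Wiener process conditioned on finitely or infinitely many Wiener integrals. We compute the expansion, and we find all the spectra that it can have. Such processes are the limits in goodness-of-fit tests with efficiently estimated parameters, see Darling \cite{Dar} and Durbin \cite{Dur}. Particular cases were solved by Kac, Kiefer and Wolfowitz \cite{KKW} and Deheuvels \cite{Deh}, among others. Nazarov \cite{Naz} gave an algorithm for one-dimensional perturbations of processes whose covariance is a Green function. Sukhatme \cite{Suk} and Petrova \cite{Pet} studied finite-dimensional perturbations, and Chigansky, Kleptsyna and Marushkevych \cite{CKM} found spectral asymptotics for Gaussian bridges. Further references are in the survey \cite{NazPet}.

Our starting point is Theorem 1.3 of Barczy and Lovas \cite{BarLov}. It gives an eigenvalue equation and a formula for the eigenfunctions of $B_t-g(t)\int_0^1g'(u)\,\dd B_u$, where $g$ is twice continuously differentiable, $g(0)=0$ and $\int_0^1g'(u)^2\,\dd u=1$. Theorem \ref{Thm_direct} below removes the extra smoothness and allows any number of functions. Our main result, Theorem \ref{Thm_inverse}, adds the converse: it says exactly which infinite sequences are the roots of the eigenvalue equation. For one function the converse is essentially known from the work of G\'erard and Grellier \cite{GerGre} and Liang and Treil \cite{LiaTre} on Hankel operators. For two or more functions it is, to our knowledge, new. Appendix \ref{App} contains a closer comparison.

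We write $\NN$ and $\ZZ_+$ for the positive and the non-negative integers, and $s\wedge t:=\min\{s,t\}$. Hilbert spaces are real and separable, and are complexified when a complex parameter appears. Let $m\in\NN\cup\{\infty\}$; if $m=\infty$, then $1\leq j\leq m$ means $j\in\NN$. An \emph{admissible system of rank $m$} is a family of absolutely continuous functions $g_j:[0,1]\to\RR$, $1\leq j\leq m$, such that $g_j(0)=0$ and the derivatives $g_j'$ are orthonormal in $L^2:=L^2([0,1])$. By Bessel's inequality, $\sum_jg_j(t)^2\leq t$. Hence, for a standard Wiener process $(B_t)_{t\in[0,1]}$, the series in
\begin{equation}\label{Y}
 Y_t:=B_t-\sum_{j=1}^m g_j(t)\int_0^1g_j'(u)\,\dd B_u,\qquad t\in[0,1],
\end{equation}
converges in mean square. Let $G$ be the closed linear span of the $g_j'$, let $P$ be the orthogonal projection onto $G^\perp$, and let $(Jf)(t):=\int_0^tf(s)\,\dd s$ for $f\in L^2$.

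\begin{Pro}\label{Pro_cov}
The process $Y$ is centered and Gaussian, and it has the continuous covariance function $R(s,t)=s\wedge t-\sum_jg_j(s)g_j(t)$. The integral operator on $L^2$ with kernel $R$ is $A_R=JPJ^*$. Its positive eigenvalues, with multiplicities, are those of $PJ^*JP$, and $\dim\ker A_R=\dim(G\cap\ran J^*)$.
\end{Pro}

Here $\ran J^*$ consists of the absolutely continuous functions $h$ with $h'\in L^2$ and $h(1)=0$. All proofs are given in Section \ref{Proofs}.

By \cite[Theorem 1.4.1]{AshGar}, the process has a KL expansion
\begin{equation}\label{KL}
 Y_t=\sum_k\sqrt{\lambda_k}\,\xi_ke_k(t),\qquad t\in[0,1].
\end{equation}
Here $\lambda_1\geq\lambda_2\geq\cdots$ are the positive eigenvalues of $A_R$, repeated according to multiplicity, the $e_k$ are corresponding orthonormal eigenfunctions, and the $\xi_k$ are independent standard normal variables. The sum has infinitely many terms unless $\dim G^\perp<\infty$.

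To describe it, put $g_0:\equiv1$ (this function is not a member of the system). For $z=\omega^2\in\CC$ let
\begin{gather}
 u_0(t,z):=\frac{\sin(\omega t)}{\omega},\qquad
 u_j(t,z):=-\int_0^t\cos(\omega(t-s))\,g_j'(s)\,\dd s,\quad 1\leq j\leq m,\label{u}\\
 N(z):=\left(\delta_{ij}-z\int_0^1g_i(t)u_j(t,z)\,\dd t\right)_{i,j=0}^m,\qquad D(z):=\det N(z),\label{N}
\end{gather}
where $u_0(t,0)=t$. The matrix $N(z)$ acts on the space $\ell^2$ of square summable vectors $x=(x_j)_{j=0}^m$.

\begin{Thm}\label{Thm_direct}
For every admissible system of rank $m\in\NN\cup\{\infty\}$ the following hold.
\begin{itemize}
\item[\rm(i)] The operator $N(z)-I$ is of trace class, so $D(z)$ is defined also for $m=\infty$, and $D(z)=\prod_k(1-z\lambda_k)$ for $z\in\CC$. Thus the eigenvalues in \eqref{KL} are the solutions of $D(1/\lambda)=0$, and their multiplicities are the orders of the corresponding zeros.
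\item[\rm(ii)] For $\lambda>0$ and $z=1/\lambda$, the map
\[
 x\mapsto f_x:=\sum_{j=0}^m x_ju_j(\cdot,z)
\]
is a linear bijection from $\ker N(z)$ onto $\ker(A_R-\lambda I)$. The series converges uniformly.
\item[\rm(iii)] For such $z$ and $x,y\in\ker N(z)$,
\begin{equation}\label{Gram}
 \int_0^1f_x(t)f_y(t)\,\dd t=-\langle N'(z)y,\widehat x\rangle,
\end{equation}
where $\widehat x_0:=f_x(1)+\sum_{j=1}^m g_j(1)x_j$ and $\widehat x_j:=-x_j$ for $j\geq1$.
\end{itemize}
\end{Thm}

In particular, $\EE\exp\{-c\int_0^1Y_t^2\,\dd t\}=D(-2c)^{-1/2}$ for $c\geq0$.

For $m=1$ we write $g:=g_1$. For $\lambda>0$ we put $\omega:=\lambda^{-1/2}$ and
\begin{gather*}
 a:=\int_0^1g(t)\cos(\omega t)\,\dd t,\qquad b:=\int_0^1g(t)\sin(\omega t)\,\dd t,\\
 c:=\int_0^1\!\!\int_0^tg(s)g(t)\sin(\omega s)\cos(\omega t)\,\dd s\,\dd t,\qquad
 q:=\lambda^{3/2}+\sqrt\lambda\int_0^1g(t)^2\,\dd t+2c,\\
 v(t):=g(t)-\omega\int_0^t\sin(\omega(t-s))g(s)\,\dd s,\qquad
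 \Delta(\lambda):=q\cos\omega+b^2\sin\omega .
\end{gather*}

\begin{Cor}\label{Cor_one}
Let $g$ be absolutely continuous with $g(0)=0$ and $\int_0^1g'(u)^2\,\dd u=1$. A number $\lambda>0$ is an eigenvalue of $A_R$ if and only if $\Delta(\lambda)=0$. For such $\lambda$ there are two cases.
\begin{itemize}
\item[\rm(i)] If $\cos\omega\ne0$, then $\lambda$ is simple, with normed eigenfunction
\begin{equation}\label{e_one}
 e(t)=\pm\frac{(a\cos\omega+b\sin\omega)\sin(\omega t)+\sqrt\lambda\,v(t)\cos\omega}
 {\big(-\lambda^{3/2}\Delta'(\lambda)\cos\omega\big)^{1/2}} .
\end{equation}
\item[\rm(ii)] If $\cos\omega=0$, then $b=0$ and $\sqrt2\sin(\omega t)$ is a normed eigenfunction. The eigenvalue is simple if $q\neq0$. If $q=0$, it is double, and the eigenspace is spanned by $\sin(\omega t)$ and $v(t)$.
\end{itemize}
\end{Cor}

\begin{Rem}\label{Rem_BL}
The equation $\Delta(\lambda)=0$ is equation (1.7) of \cite{BarLov}, and the numerator in \eqref{e_one} is the bracket in their formula (1.8). We derive both using only a Neumann series and integration by parts. This answers the question in \cite[Remark 1.5]{BarLov}, which asks for an elementary proof without $g''$ and without distributions.

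In case (ii) that bracket is identically zero, so it gives no eigenfunction. This case occurs for smooth $g$ too. Put
\[
 \omega_k:=\left(k-\tfrac12\right)\pi,\qquad w_k(t):=\sqrt2\cos(\omega_kt),\qquad k\in\NN .
\]
The $w_k$ form an orthonormal basis of $L^2$, and $J^*Jw_k=\omega_k^{-2}w_k$. If $g'=w_1$, then the positive eigenvalues are $\omega_k^{-2}$, $k\geq2$, and all of them fall under (ii). If $g'=(5w_1-\sqrt2w_3)/\sqrt{27}$, then $\omega_2^{-2}$ is a double eigenvalue. Indeed, $(2\omega_1^{-2}+25\omega_3^{-2})/27=\omega_2^{-2}$, so both $w_2$ and $\sqrt2w_1+5w_3$ are eigenvectors of $PJ^*JP$ for it.
\proofend
\end{Rem}

We turn to the converse. Let $\chi(x):=\min\{\max\{x,0\},1\}$ for $x\in\RR$, and $\chi(\infty):=1$.

\begin{Thm}\label{Thm_inverse}
Let $m\in\NN\cup\{\infty\}$, let $(\lambda_k)_{k\in\NN}$ be a non-increasing sequence of positive numbers, and put
\[
 \theta_k:=\frac1{\pi\sqrt{\lambda_k}}-k+\frac12,\qquad k\in\NN .
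\]
\begin{itemize}
\item[\rm(i)] There is an admissible system of rank $m$ for which $(\lambda_k)$ is the eigenvalue sequence in \eqref{KL} if and only if
\begin{equation}\label{crit}
 0\leq\theta_k\leq m\quad\text{for all }k,\qquad\text{and}\qquad\sum_{k=1}^\infty\frac{\chi(\theta_k)}k=\infty .
\end{equation}
\item[\rm(ii)] Let $d\in\ZZ_+\cup\{\infty\}$. There is such a system with $\dim\ker A_R=d$ if and only if $d\leq m$, $0\leq\theta_k\leq m$ for all $k$, and
\begin{gather}
 \sum_{k=1}^\infty\frac{\chi(j-\theta_k)}k<\infty\qquad\text{for every }j\in\NN\text{ with }j\leq d,\label{critB}\\
 \sum_{k=1}^\infty\frac{\chi(\theta_k-d)}k=\sum_{k=1}^\infty\frac{\chi(m-\theta_k)}k=\infty\qquad\text{if }d<m.\label{critC}
\end{gather}
\end{itemize}
\end{Thm}

Theorem \ref{Thm_inverse} is a special case of a result on compressions. Let $T$ be an injective positive compact operator on an infinite-dimensional Hilbert space $H$. For a closed subspace $G\subset H$, with $P$ again the projection onto $G^\perp$, put
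\[
 T_G:=PT|_{G^\perp},\qquad d_T(G):=\dim\big(G\cap\ran T^{1/2}\big).
\]
For non-increasing sequences $\alpha=(\alpha_k)$ and $\beta=(\beta_k)$ tending to zero, let
\[
 n_\alpha(s):=\#\{k:\alpha_k>s\},\qquad\sigma_{\alpha,\beta}(s):=n_\alpha(s)-n_\beta(s),\qquad s>0 .
\]
We call $\sigma_{\alpha,\beta}$ the \emph{shift} from $\alpha$ to $\beta$; up to sign, it is Krein's spectral shift function. The logarithmic measure on $(0,\infty)$ is $\dd s/s$. A Borel set $E\subset(0,\infty)$ is \emph{thick} if $E\cap(0,1)$ has infinite logarithmic measure, and \emph{thin} otherwise.

\begin{Thm}\label{Thm_abstract}
Let $T$ be as above, with eigenvalues $\mu_1\geq\mu_2\geq\cdots>0$. Let $m\in\NN\cup\{\infty\}$ and $d\in\ZZ_+\cup\{\infty\}$, let $\lambda=(\lambda_k)_{k\in\NN}$ be a non-increasing positive sequence tending to zero, and put $\sigma:=\sigma_{\mu,\lambda}$. There is a closed subspace $G$ such that $\dim G=m$, $d_T(G)=d$ and $T_G$ has the eigenvalue sequence $\lambda$ if and only if $d\leq m$ and
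\begin{itemize}
\item[\rm(A)] $0\leq\sigma\leq m$;
\item[\rm(B)] $\{\sigma<j\}$ is thin for every $j\in\NN$ with $j\leq d$;
\item[\rm(C)] if $d<m$, then both $\{\sigma>d\}$ and $\{\sigma<m\}$ are thick.
\end{itemize}
\end{Thm}

Condition (A) is Cauchy's interlacing, which for matrices is also sufficient, by Fan and Pall \cite{FanPal}. Theorem \ref{Thm_abstract} applies to any centered Gaussian element of $H$ with injective covariance operator $T$. Conditioning it on an $m$-dimensional closed space of its measurable linear functionals produces the covariance operator $T^{1/2}PT^{1/2}$, with an arbitrary $G$ of dimension $m$. This operator has the positive eigenvalues of $T_G$ and a kernel of dimension $d_T(G)$.

\begin{Rem}\label{Rem_examples}
(a) For finite $m$, every positive eigenvalue has multiplicity at most $m+1$, by Theorem \ref{Thm_direct}(ii). All of them can attain this bound at once: let $(\theta_k)$ repeat the pattern $m,m-1,\dots,0$.

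(b) For finite $m$, one may replace $\chi(\theta_k)$ by $\theta_k$ in \eqref{crit}. For $m=\infty$ one may not. Let $\theta_k=4^n+2^n-k$ for $4^n\leq k\leq4^n+2^n$, $n\in\NN$, and $\theta_k=0$ otherwise. The $n$-th block contributes at least $1/2$ to $\sum\theta_k/k$ and at most $2^{-n}$ to $\sum\chi(\theta_k)/k$. So the corresponding sequence $(\lambda_k)$ occurs in no rank, although $\sum\theta_k/k=\infty$.

(c) If \eqref{KL} is a finite sum, then $m=\dim\ker A_R=\infty$. A finite list $\lambda_1\geq\dots\geq\lambda_r>0$ occurs if and only if $\lambda_k\leq\omega_k^{-2}$ for $k\leq r$. This is shown at the end of the proof of Theorem \ref{Thm_abstract}.
\proofend
\end{Rem}

We finish with two special cases. The first covers the covariance functions of the form found by Darling and Durbin for $m$ efficiently estimated parameters (see \cite[Section 5]{Pet}). It thus describes the laws $\sum_k\lambda_k\xi_k^2$ of the Cram\'er--von Mises functional $\int_0^1Y_t^2\,\dd t$ for all covariances of that form.

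\begin{Cor}\label{Cor_bridge}
Theorem \ref{Thm_inverse} remains true if the admissible systems of rank $m$ are replaced by the admissible systems consisting of the function $t\mapsto t$ and $m$ further functions, and $\theta_k$ is redefined as $\frac1{\pi\sqrt{\lambda_k}}-k$.
\end{Cor}

The second gives expansions with elementary eigenvalues. It also shows that dropping the smoothness assumption of \cite{BarLov} produces new spectra.

\begin{Cor}\label{Cor_theta}
Let $\theta\in(0,\infty)$. The sequence $\lambda_k=((k-\frac12+\theta)\pi)^{-2}$, $k\in\NN$, occurs in rank $m$ if and only if $\theta\leq m$. If $\theta=m$, then $\dim\ker A_R=m$. If $\theta<m$, then the possible values of $\dim\ker A_R$ are exactly the integers in $[0,\theta)$. For $m=1$ and $0<\theta<1$, the functions producing this sequence are exactly
\begin{equation}\label{g_theta}
 g(t)=\sum_{k=1}^\infty\pm\sqrt{2p_k}\,\frac{\sin(\omega_kt)}{\omega_k},\qquad
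 p_k=\frac{2\sin(\pi\theta)\,\Gamma(\theta+\frac12)^2\,\Gamma(k-\theta)}{\pi\omega_k\,\Gamma(k+\theta)},
\end{equation}
with arbitrary signs. If $\theta\ne\frac12$, none of them is twice continuously differentiable on $[0,1]$.
\end{Cor}

\section{Proofs}\label{Proofs}

We use two consequences of the polar decomposition of a compact operator $X$ between Hilbert spaces. The operators $XX^*$ and $X^*X$ have the same positive eigenvalues, with multiplicities, and
\begin{equation}\label{range}
 \ran(XX^*)^{1/2}=\ran X .
\end{equation}
We also use the following properties of Fredholm determinants \cite[Chapter 3]{Sim}. The determinant is multiplicative. If $X$ is of trace class, then $\det(I+X)$ is the product of the numbers $1+s$ over the eigenvalues $s$ of $X$, counted with algebraic multiplicity. If $XZ$ and $ZX$ are of trace class, then $\det(I+XZ)=\det(I+ZX)$.

\bigskip

\noindent{\bf Proof of Proposition \ref{Pro_cov}.}
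Since $g_j(t)=\langle\one_{[0,t]},g_j'\rangle$, we have $Y_t=\int_0^1(P\one_{[0,t]})(u)\,\dd B_u$. Hence $Y$ is centered and Gaussian, and $R(s,t)=\langle P\one_{[0,s]},P\one_{[0,t]}\rangle$. This function is continuous and has the stated form. From $J^*f=\int_0^1f(t)\one_{[0,t]}\,\dd t$ we get $A_R=JPJ^*=(JP)(JP)^*$, which gives the assertion on the positive eigenvalues. Finally, $\ker A_R=\ker PJ^*=\{f:J^*f\in G\}$, and $J^*$ is injective.
\proofend

\bigskip

\noindent{\bf Proof of Theorem \ref{Thm_direct}.}
Let $V:=J^2$, so that $(Vf)(t)=\int_0^t(t-s)f(s)\,\dd s$. Define $\Phi,\Psi:\ell^2\to L^2$ by
\[
 (\Phi x)(t):=x_0t-\sum_{j=1}^m x_jg_j(t),\qquad(\Psi x)(t):=x_0+\sum_{j=1}^m x_jg_j(t).
\]
As $\sum_{j\geq1}\|g_j\|^2\leq1/2$, both are Hilbert--Schmidt operators. So is $J$, and hence $V$ is of trace class. The identity $s\wedge t=t-\max\{t-s,0\}$ gives
\begin{equation}\label{split}
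 A_R=\Phi\Psi^*-V .
\end{equation}
The operator $V^n$ has the kernel $(t-s)^{2n-1}/(2n-1)!$ on $\{s<t\}$. Therefore the Neumann series for $S(z):=(I+zV)^{-1}$ converges for all $z=\omega^2\in\CC$, and
\[
 (S(z)f)(t)=f(t)-\omega\int_0^t\sin(\omega(t-s))f(s)\,\dd s .
\]
If $f$ is absolutely continuous and $f(0)=0$, integration by parts turns the right-hand side into $\int_0^t\cos(\omega(t-s))f'(s)\,\dd s$. Consequently
\begin{equation}\label{Nop}
 f_x=S(z)\Phi x,\qquad N(z)=I-z\Psi^*S(z)\Phi .
\end{equation}
The series for $f_x$ converges uniformly by \eqref{u}, because $\sum_{j\geq1}x_jg_j'$ converges in $L^2$.

(i) By \eqref{Nop}, $N(z)-I$ is of trace class. Since $I+zV$ is invertible for all $z$, the operator $V$ has no non-zero eigenvalue, and so $\det(I+zV)=1$. By \eqref{split},
\[
 \prod_k(1-z\lambda_k)=\det(I-zA_R)=\det(I+zV)\det\big(I-zS(z)\Phi\Psi^*\big)=\det N(z).
\]

(ii) By \eqref{split}, the equation $A_Rf=\lambda f$ is equivalent to $f=S(z)\Phi(z\Psi^*f)$. By \eqref{Nop}, the equation $N(z)x=0$ is equivalent to
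\begin{equation}\label{x}
 x=z\Psi^*f_x .
\end{equation}
Hence $x\mapsto f_x$ and $f\mapsto z\Psi^*f$ are mutually inverse maps between the two kernels.

(iii) We first check that $\widehat x=z\Phi^*f_x$. For the coordinates $j\geq1$ this follows from \eqref{x}. For $j=0$, evaluate the identity $f_x=zA_Rf_x$ between continuous functions at $t=1$:
\[
 f_x(1)=z\int_0^1sf_x(s)\,\dd s-\sum_{j=1}^m g_j(1)x_j .
\]
Since $A_R$ is self-adjoint, \eqref{split} also gives $A_R=\Psi\Phi^*-V^*$. Thus $(I+zV^*)f_x=\Psi\widehat x$, and therefore
\begin{equation}\label{left}
 f_x=S(z)^*\Psi\widehat x,\qquad N(z)^*\widehat x=\widehat x-z\Phi^*f_x=0 .
\end{equation}
The derivative of $zS(z)$ is $S(z)^2$, so $N'(z)=-\Psi^*S(z)^2\Phi$. It follows that
\[
 -\langle N'(z)y,\widehat x\rangle=\langle S(z)\Phi y,S(z)^*\Psi\widehat x\rangle=\langle f_y,f_x\rangle .
\]
\proofend

\bigskip

\noindent{\bf Proof of Corollary \ref{Cor_one}.}
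Here $u_1=-v$. By Fubini's theorem,
\[
 \int_0^1v(t)\,\dd t=\int_0^1g(s)\cos(\omega(1-s))\,\dd s,\qquad
 \int_0^1g(t)v(t)\,\dd t=\int_0^1g(t)^2\,\dd t-\omega(ab-2c).
\]
Hence, with $z=1/\lambda$,
\[
 N(z)=\begin{pmatrix}\cos\omega&\omega^2(a\cos\omega+b\sin\omega)\\-\omega b&\omega^3(q-ab)\end{pmatrix},
 \qquad D(z)=\omega^3\Delta(\lambda).
\]
The first assertion now follows from Theorem \ref{Thm_direct}(ii). Let $\Delta(\lambda)=0$. If $\cos\omega=0$, then $b=0$, and $N(z)$ is diagonal with entries $0$ and $\omega^3q$. This gives (ii).

If $\cos\omega\ne0$, then $N(z)$ has rank one, and its kernel is spanned by the vector $x$ with
\[
 x_0=\omega(a\cos\omega+b\sin\omega),\qquad x_1=-\omega^{-1}\cos\omega .
\]
The function $f_x$ is the numerator in \eqref{e_one}. By \eqref{left}, the non-zero vector $\widehat x$ spans $\ker N(z)^*$. So the adjugate matrix has the form $\adj N(z)=\gamma\,x\,\widehat x^\top$. Its lower right entry is $\cos\omega=-\gamma x_1^2$, whence $\gamma=-\omega^2/\cos\omega$. Jacobi's formula and \eqref{Gram} give
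\[
 D'(z)=\tr\big(\adj N(z)\,N'(z)\big)=\gamma\langle N'(z)x,\widehat x\rangle=\frac{\omega^2\|f_x\|^2}{\cos\omega}.
\]
At a root we have $D'(z)=-\sqrt\lambda\,\Delta'(\lambda)$. Thus $\|f_x\|^2=-\lambda^{3/2}\Delta'(\lambda)\cos\omega$.
\proofend

\bigskip

For Theorem \ref{Thm_abstract} we need some preparation. Directly from the definition, $\sigma_{\alpha,\beta}\geq0$ if and only if $\beta_k\leq\alpha_k$ for all $k$. For $r\in\ZZ_+$, we have $\sigma_{\alpha,\beta}\leq r$ if and only if $\beta_k\geq\alpha_{k+r}$ for all $k$. So the min-max principle shows that the shift from the eigenvalues of $T$ to those of $T_G$ lies between $0$ and $\dim G$. Shifts are additive: $\sigma_{\mu,\lambda}=\sigma_{\mu,\nu}+\sigma_{\nu,\lambda}$.

Compressions can be iterated. If $G_1^\perp$ is infinite-dimensional, then $T_{G_1}$ satisfies the same assumptions as $T$. For a closed subspace $G_2\subset G_1^\perp$ we have
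\begin{equation}\label{add}
 T_{G_1\oplus G_2}=(T_{G_1})_{G_2},\qquad d_T(G_1\oplus G_2)=d_T(G_1)+d_{T_{G_1}}(G_2).
\end{equation}
The first identity is clear. For the second, let $P_1$ be the projection onto $G_1^\perp$. By \eqref{range} with $X=P_1T^{1/2}$, we have $\ran T_{G_1}^{1/2}=P_1(\ran T^{1/2})$. Hence $P_1$ maps $(G_1\oplus G_2)\cap\ran T^{1/2}$ onto $G_2\cap\ran T_{G_1}^{1/2}$, and the kernel of this map is $G_1\cap\ran T^{1/2}$.

The next lemma is the case $m=1$. For strictly interlacing sequences it is contained in \cite[Theorem 4.1]{LiaTre}. We include a proof, since we need to allow equalities.

\begin{Lem}\label{Lem_one}
Let $T$, $\mu$, $\lambda$ and $\sigma$ be as in Theorem \ref{Thm_abstract}. There is a unit vector $h$ such that $T_{\RR h}$ has the eigenvalue sequence $\lambda$ if and only if $0\leq\sigma\leq1$ and $\{\sigma=1\}$ is thick. For every such $h$,
\begin{equation}\label{Krein}
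 \langle(I+xT)^{-1}h,h\rangle=\prod_{k=1}^\infty\frac{1+x\lambda_k}{1+x\mu_k},\qquad x\geq0,
\end{equation}
and $h\in\ran T^{1/2}$ if and only if $\{\sigma=0\}$ is thin.
\end{Lem}

\noindent{\bf Proof.}
The condition $0\leq\sigma\leq1$ is necessary, so we assume it. Then $\sigma$ is the indicator of the disjoint union of the intervals $[\lambda_k,\mu_k)$, and the product in \eqref{Krein} equals
\begin{equation}\label{F}
 F(x):=\exp\left\{-\int_0^{\mu_1}\frac{x\,\sigma(s)}{1+xs}\,\dd s\right\}.
\end{equation}
By monotone convergence, as $x\to\infty$,
\begin{equation}\label{limits}
 F(x)\to\exp\left\{-\int_0^{\mu_1}\frac{\sigma(s)}s\,\dd s\right\},\qquad
 (1+x\mu_1)F(x)\to\exp\left\{\int_0^{\mu_1}\frac{1-\sigma(s)}s\,\dd s\right\}.
\end{equation}
Let $(\varphi_k)$ be an orthonormal basis of $H$ with $T\varphi_k=\mu_k\varphi_k$.

Suppose that $T_{\RR h}$ has the eigenvalues $\lambda_k$. Put $P=I-\langle\cdot,h\rangle h$ and $T_n:=\sum_{k\leq n}\mu_k\langle\cdot,\varphi_k\rangle\varphi_k$. Then
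\[
 \frac{\det(I+xPT_nP)}{\det(I+xT_n)}=\frac{\det(I+xT_nP)}{\det(I+xT_n)}
 =1-x\langle(I+xT_n)^{-1}T_nh,h\rangle=\langle(I+xT_n)^{-1}h,h\rangle .
\]
The left-hand side has the form \eqref{F}, with $\sigma$ replaced by the shift from the eigenvalues of $T_n$ to those of $PT_nP$. These shifts take values in $\{0,1\}$. They converge to $\sigma$ almost everywhere, because $\|T_n-T\|\to0$. Letting $n\to\infty$ proves \eqref{Krein}, that is,
\[
 F(x)=\sum_{k=1}^\infty\frac{\langle h,\varphi_k\rangle^2}{1+x\mu_k}.
\]
Hence $F(x)\to0$ and $(1+x\mu_1)F(x)\to\mu_1\sum_k\langle h,\varphi_k\rangle^2/\mu_k$. By \eqref{limits}, the set $\{\sigma=1\}$ is thick, and $h\in\ran T^{1/2}$ if and only if $\{\sigma=0\}$ is thin.

Conversely, suppose that $\{\sigma=1\}$ is thick. For each $n$ there is a probability measure $\rho_n$ on $\{0,\mu_1,\dots,\mu_n\}$ with
\[
 \prod_{k=1}^n\frac{1+x\lambda_k}{1+x\mu_k}=\int\frac{\rho_n(\dd s)}{1+xs},\qquad x\geq0 .
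\]
Indeed, by cancelling pairs of equal neighbours in $\mu_1\geq\lambda_1\geq\dots\geq\mu_n\geq\lambda_n$, we may assume that all these inequalities are strict (if nothing remains, take the unit mass at $0$). The partial fraction decomposition then has the positive coefficients
\[
 \rho_n(\{0\})=\prod_k\frac{\lambda_k}{\mu_k},\qquad
 \rho_n(\{\mu_i\})=\frac{\mu_i-\lambda_i}{\mu_i}\prod_{k\ne i}\frac{\mu_i-\lambda_k}{\mu_i-\mu_k},
\]
and setting $x=0$ shows that their sum is $1$.

Let $\rho$ be a weak limit point of $(\rho_n)$ on the compact set $\{0\}\cup\{\mu_k:k\in\NN\}$. Then $F(x)=\int(1+xs)^{-1}\rho(\dd s)$, and $\rho(\{0\})=\lim_{x\to\infty}F(x)=0$ by \eqref{limits}. For each distinct eigenvalue $s$ of $T$ choose a unit eigenvector $\psi_s$, and put $h:=\sum_s\rho(\{s\})^{1/2}\psi_s$. This is a unit vector with $\langle(I+xT)^{-1}h,h\rangle=F(x)$. Let $\widetilde\sigma$ be the shift from $\mu$ to the eigenvalues of $T_{\RR h}$. By the first part of the proof, $\int_0^{\mu_1}(\sigma(s)-\widetilde\sigma(s))(1+xs)^{-1}\,\dd s=0$ for all $x>0$. Expanding in powers of $x$, we see that all moments of $\sigma-\widetilde\sigma$ vanish. Both functions are right-continuous, so $\widetilde\sigma=\sigma$. Hence $T_{\RR h}$ has the eigenvalue sequence $\lambda$.
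\proofend

\bigskip

\noindent{\bf Proof of Theorem \ref{Thm_abstract}.}
\emph{Necessity.} The inequality $d\leq m$ is clear, and (A) was noted above. Let $j\leq d$ be finite. Choose orthonormal vectors $h_1,\dots,h_j\in G\cap\ran T^{1/2}$, and let $G_i$ be the span of the first $i$ of them, with $G_0=\{0\}$. Let $\sigma_i$ be the shift from the eigenvalues of $T_{G_{i-1}}$ to those of $T_{G_i}$. Since $d_T(G_i)=i$, it follows from \eqref{add} and Lemma \ref{Lem_one} that $\sigma_i=1$ outside a thin set. As $T_G$ is a compression of $T_{G_j}$, we have $\sigma\geq\sigma_1+\dots+\sigma_j$. This proves (B).

If $d<m$, take $j=d$, add a unit vector $h_{d+1}\in G\cap G_d^\perp$, and define $G_{d+1}$ and $\sigma_{d+1}$ in the same way. Now $d_T(G_{d+1})=d=d_T(G_d)$. By \eqref{add} and the lemma, both $\{\sigma_{d+1}=1\}$ and $\{\sigma_{d+1}=0\}$ are thick. On the first set, apart from a thin subset, $\sigma\geq d+1$. If $m<\infty$, then on the second set $\sigma\leq d+0+(m-d-1)<m$. If $m=\infty$, then $\sigma<m$ everywhere. This proves (C).

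\medskip

\emph{Sufficiency, Step 1: $d=0$ and $m<\infty$.} We use induction on $m$, for all operators $T$ simultaneously. The case $m=1$ is Lemma \ref{Lem_one}, so let $m\geq2$. By (C), the sets $E:=\{\sigma>0\}$ and $E':=\{\sigma<m\}$ are thick. We shall insert a sequence $\nu$ between $\mu$ and $\lambda$ so that both resulting shifts satisfy (C).

The intervals $Q_k:=[\mu_{k+1},\mu_k)$, some of which may be empty, partition $(0,\mu_1)$. Split $\NN$ into consecutive finite blocks such that, for each block, the union of the corresponding $Q_k$ meets each of $E$ and $E'$ in a set of logarithmic measure at least $1$. Let $K$ be the union of the odd-numbered blocks, and put $U:=\bigcup_{k\in K}Q_k$ and $U':=\bigcup_{k\notin K}Q_k$. Then the four sets $E\cap U$, $E\cap U'$, $E'\cap U$, $E'\cap U'$ are thick. With the convention $\lambda_i:=\infty$ for $i\leq0$, define
\[
 \nu_k:=\begin{cases}\max\{\lambda_k,\mu_{k+1}\},&k\in K,\\ \min\{\mu_k,\lambda_{k-m+1}\},&k\notin K.\end{cases}
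\]
By (A), $\mu_{k+1}\leq\nu_k\leq\mu_k$ in both cases. So $\nu$ is non-increasing, $\tau:=\sigma_{\mu,\nu}$ takes values in $\{0,1\}$, and for $s\in Q_k$ we have $\tau(s)=1$ if and only if $s\geq\nu_k$.

For $s\in Q_k$ we also have $n_\mu(s)=k$. Hence $s\geq\lambda_k$ is equivalent to $\sigma(s)\geq1$, and $s\geq\lambda_{k-m+1}$ is equivalent to $\sigma(s)\geq m$. Therefore
\[
 \tau=\one_{\{\sigma>0\}}\ \text{ on }U,\qquad\tau=\one_{\{\sigma=m\}}\ \text{ on }U',\qquad\tau=\sigma=0\ \text{ on }[\mu_1,\infty).
\]
It follows that $\sigma_{\nu,\lambda}=\sigma-\tau$ lies between $0$ and $m-1$. Moreover, since $m\geq2$,
\begin{align*}
 \tau&=1\ \text{ on }E\cap U,&\tau&=0\ \text{ on }E'\cap U',\\
 \sigma-\tau&>0\ \text{ on }E\cap U',&\sigma-\tau&<m-1\ \text{ on }E'\cap U .
\end{align*}
By the first line and Lemma \ref{Lem_one}, there is a one-dimensional subspace $G_1$ with $d_T(G_1)=0$ such that $T_{G_1}$ has the eigenvalue sequence $\nu$. By the second line, the induction hypothesis applies to $T_{G_1}$ and $\lambda$. It gives a subspace $G_2\subset G_1^\perp$ of dimension $m-1$, and by \eqref{add} the subspace $G_1\oplus G_2$ has the required properties.

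\medskip

\emph{Step 2: $d=0$ and $m=\infty$.} Iterating Step 1 would not suffice here, since taking the closure of an infinite span might add vectors of $\ran T^{1/2}$. We decompose $T$ into a direct sum instead.

Put $I_k:=[\lambda_k,\mu_k)$. The union of these intervals is the thick set $\{\sigma>0\}$. Call a finite or infinite set of indices $k_1<k_2<\cdots$ a \emph{chain} if $\mu_{k_{i+1}}\leq\lambda_{k_i}$ for all consecutive members. Its \emph{length} is $\sum_i\log(\mu_{k_i}/\lambda_{k_i})$, and its \emph{gap} is $\sum_i\log(\lambda_{k_i}/\mu_{k_{i+1}})$.

For every $n$ there is a finite chain of length at least $1$ all of whose members exceed $n$. Indeed, each $I_k$ has finite logarithmic measure. So there are finitely many non-empty $I_k$ with $k>n$ whose union has logarithmic measure at least $3$. The finite Vitali covering lemma, applied on the logarithmic scale, selects pairwise disjoint ones among them with total measure at least $1$. Their indices form a chain, because $k<l$ and $\mu_l>\lambda_k$ would give $\lambda_k\in I_k\cap I_l$.

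We now partition $\NN$ in stages, starting from the chain $\{1\}$. Suppose that $\{1,\dots,n\}$ has been partitioned into chains. Extend these chains one after another, each by a finite chain of length at least $1$. Choose the new indices larger than $n+1$ and than all indices used so far, and so large that the extended set is a chain whose gap has grown by at least $1$. This is possible since $\mu_k\to0$ and all $\lambda_k$ are positive. Then make every unused index below the largest used one into a new one-element chain. There is at least one such index, namely $n+1$. This completes the stage.

In the limit, $\NN$ is partitioned into infinitely many infinite chains $C_1,C_2,\dots$, each with infinite length and infinite gap. Let $(\varphi_k)$ be an orthonormal basis with $T\varphi_k=\mu_k\varphi_k$, and let $H_r$ be the closed span of $\varphi_k$, $k\in C_r$. The shift from $(\mu_k)_{k\in C_r}$ to $(\lambda_k)_{k\in C_r}$ takes only the values $0$ and $1$, each on a thick set. By Lemma \ref{Lem_one}, there is a unit vector $h_r\in H_r\setminus T^{1/2}H_r$ such that the compression of $T$ to $H_r\ominus\RR h_r$ has the eigenvalues $\lambda_k$, $k\in C_r$.

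Let $G$ be the closed span of the $h_r$. Then $\dim G=\infty$, and $T_G$ is the direct sum of these compressions, so it has the eigenvalue sequence $\lambda$. If $\sum_rc_rh_r\in\ran T^{1/2}$, then projecting onto the reducing subspace $H_r$ gives $c_rh_r\in T^{1/2}H_r$, so $c_r=0$. Thus $d_T(G)=0$.

\medskip

\emph{Step 3: $d\geq1$.} For $j\in\ZZ_+$ put $\nu^{(j)}_k:=\max\{\lambda_k,\mu_{k+j}\}$. Then $\nu^{(0)}=\mu$ and $n_{\nu^{(j)}}=\max\{n_\lambda,n_\mu-j\}$. Hence
\[
 \sigma_{\nu^{(j-1)},\nu^{(j)}}=\one_{\{\sigma\geq j\}},\qquad\sigma_{\nu^{(j)},\lambda}=\max\{\sigma-j,0\},\qquad j\in\NN .
\]
For $j\leq d$, the first of these shifts equals $1$ outside a thin set, by (B). Applying Lemma \ref{Lem_one} and \eqref{add} repeatedly, we obtain increasing subspaces $G_j$, for all finite $j\leq d$, such that $\dim G_j=d_T(G_j)=j$ and $T_{G_j}$ has the eigenvalue sequence $\nu^{(j)}$.

If $d=m<\infty$, then $\nu^{(m)}=\lambda$ by (A), and we take $G=G_m$.

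If $d<m$, then $\max\{\sigma-d,0\}$ lies between $0$ and $m-d$. It is positive on $\{\sigma>d\}$ and smaller than $m-d$ on $\{\sigma<m\}$, and both sets are thick by (C). So Step 1 or Step 2 applies to $T_{G_d}$ and $\lambda$, with $m-d$ in place of $m$, and \eqref{add} completes the construction.

If $d=m=\infty$, let $G$ be the closure of $\bigcup_jG_j$. Then $\dim G=d_T(G)=\infty$. The projections $P_j$ onto $G_j^\perp$ converge strongly to $P$. As $T$ is compact, $P_jTP_j\to PTP$ in norm. So the $k$-th eigenvalue of $PTP$ is $\lim_j\nu^{(j)}_k=\lambda_k$. The theorem is proved.

The construction for $d=m=\infty$ also works for a finite list with $\lambda_k\leq\mu_k$, continued by zeros. In that case the sequences $\nu^{(j)}$ are still positive, and (B) holds because $\sigma(s)\to\infty$ as $s\to0$. Together with the min-max principle, this proves Remark \ref{Rem_examples}(c).
\proofend

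\bigskip

\noindent{\bf Proof of Theorem \ref{Thm_inverse} and Corollary \ref{Cor_bridge}.}
Let $T:=J^*J$. Every $m$-dimensional closed subspace $G\subset L^2$ comes from an admissible system of rank $m$. By Proposition \ref{Pro_cov} and \eqref{range}, the positive eigenvalues of $A_R$ are those of $T_G$, and $\dim\ker A_R=d_T(G)$. For the theorem we apply Theorem \ref{Thm_abstract} to $T$.

For the corollary we apply it to $T_{G_1}$, where $G_1$ is the space of constant functions. This operator has the eigenvalues $(k\pi)^{-2}$ of the Wiener bridge. Since $1\notin\ran J^*$, we have $d_T(G_1)=0$, so by \eqref{add} the passage to $T_{G_1}$ does not affect the dimension of the kernel.

In both cases
\[
 \mu_k^{-1/2}=(k-\kappa)\pi,\qquad\lambda_k^{-1/2}=(k-\kappa+\theta_k)\pi,
\]
with $\kappa=\frac12$ and $\kappa=0$, respectively. Each side of the asserted equivalences implies $\lambda_k\to0$, so we may assume this. Condition (A) says that $0\leq\theta_k\leq m$ for all $k$.

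Fix $j\in\NN$. The intervals $[\mu_{k+j},\mu_{k+j-1})$, $k\in\NN$, partition $(0,\mu_j)$. Parametrize the $k$-th of them by $s=((k-\kappa+j-1+y)\pi)^{-2}$, $0<y\leq1$. On this interval $n_\mu(s)=k+j-1$, so
\[
 \sigma(s)\geq j\iff\lambda_k\leq s\iff y\leq\theta_k-j+1 .
\]
The logarithmic measure becomes $2\,\dd y/(k-\kappa+j-1+y)$, which is comparable to $\dd y/k$ with constants depending only on $j$. Since $1-\chi(x)=\chi(1-x)$, we obtain
\[
 \{\sigma\geq j\}\text{ is thick}\iff\sum_k\frac{\chi(\theta_k-j+1)}k=\infty,\qquad
 \{\sigma<j\}\text{ is thick}\iff\sum_k\frac{\chi(j-\theta_k)}k=\infty .
\]
The second equivalence holds trivially for $j=\infty$ as well. So (B) and (C) become \eqref{critB} and \eqref{critC}, which proves (ii).

It remains to deduce (i). The series in \eqref{crit} diverges by \eqref{critC} if $d=0$, and by \eqref{critB} with $j=1$ if $d\geq1$. Conversely, assume \eqref{crit}. If $\sum_k\chi(m-\theta_k)/k=\infty$, then the conditions of (ii) hold with $d=0$. Otherwise $m$ is finite, and they hold with $d=m$.
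\proofend

\bigskip

\noindent{\bf Proof of Corollary \ref{Cor_theta}.}
The first three assertions are Theorem \ref{Thm_inverse} with $\theta_k=\theta$ for all $k$. Let $m=1$ and $0<\theta<1$. For an admissible $g$ put $r_k:=\langle g',w_k\rangle^2$. By \eqref{Krein}, analytic continuation and the Weierstrass product for $\Gamma$, the function $g$ produces the given sequence if and only if
\begin{equation}\label{gamma}
 \sum_{k=1}^\infty\frac{r_k}{1-\omega^2/\omega_k^2}
 =\frac{\prod_k(1-\omega^2\lambda_k)}{\cos\omega}
 =\frac{\Gamma(\theta+\frac12)^2}{\Gamma(\theta+\frac12-\frac\omega\pi)\,\Gamma(\theta+\frac12+\frac\omega\pi)\cos\omega}
\end{equation}
as meromorphic functions of $\omega$. Comparing the residues at $\omega_k$ and using the reflection formula, we see that \eqref{gamma} forces
\[
 r_k=\frac{2(-1)^{k+1}\,\Gamma(\theta+\frac12)^2}{\omega_k\,\Gamma(1+\theta-k)\,\Gamma(k+\theta)}=p_k .
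\]
A solution $g$ exists by Theorem \ref{Thm_inverse}, and \eqref{gamma} depends on $g$ only through $(r_k)$. Hence the solutions are exactly the functions with $g'=\sum_k\pm\sqrt{p_k}\,w_k$, which is \eqref{g_theta}.

Suppose that one of them is twice continuously differentiable. Since $\dim\ker A_R=0$, Proposition \ref{Pro_cov} gives $g'(1)\ne0$. Integration by parts and the Riemann--Lebesgue lemma give $\omega_k^2r_k\to2g'(1)^2>0$. So for $\omega^2=-x$ the left-hand side of \eqref{gamma}, which is $\sum_k\omega_k^2r_k/(\omega_k^2+x)$, has exact order $x^{-1/2}$ as $x\to\infty$. By Stirling's formula, the right-hand side has exact order $x^{-\theta}$. Hence $\theta=\frac12$.
\proofend

\appendix

\vspace*{5mm}

\noindent{\bf\Large Appendix}

\section{Connections with earlier results}\label{App}

\emph{The expansion.} The effect of a finite rank perturbation on a Fredholm determinant has been known since Bateman \cite{Bat}. In the form used in \cite{Dar,Suk,Naz,Pet}, the unperturbed determinant is multiplied by a meromorphic factor built from series over the unperturbed eigenfunctions. For rank one, Nazarov \cite[Sections 3 and 4]{Naz} finds the eigenfunctions from a boundary value problem, in which the perturbing functional may be a distribution. The splitting \eqref{split} is the standard device for semi-separable kernels, see Gesztesy and Makarov \cite{GesMak}, and we claim no novelty for it. Its use here is that $N(z)$ has no poles. Thus one statement covers all ranks and all positive eigenvalues, including those shared with the Wiener process, and it gives the norms as well.

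\emph{The converse in rank one.} Interlacing under rank one perturbations of compact operators, and its converse, were studied by Hochstadt \cite{Hoc} and Vasudeva \cite{Vas}. The result closest to ours is \cite[Theorem 4.1]{LiaTre}, whose two series appeared earlier in \cite{GerGre}. In our notation it reads as follows. Let $\mu_1>\lambda_1>\mu_2>\cdots$ tend to zero. Then there is a pair $(T,p)$, unique up to unitary equivalence, such that $T$ is injective with simple eigenvalues $\mu_k$ and $T-\langle\cdot,p\rangle p$ has the non-zero eigenvalues $\lambda_k$. One has $\|T^{-1/2}p\|=1$ if and only if $\sum_k(1-\lambda_k/\mu_k)=\infty$. In that case $p\notin\ran T$ if and only if $\sum_k(\lambda_k/\mu_{k+1}-1)=\infty$. With $h=T^{-1/2}p$, this is the strictly interlacing case of Lemma \ref{Lem_one}.

\emph{The converse in higher rank.} For $d=m<\infty$, Nazarov \cite{Naz} (for $m=1$) and Petrova \cite[proof of Theorem 2]{Pet} evaluate the convergent product $\prod_k\lambda_k/\mu_{k+m}$. This gives the necessity of (B) in that case. Their formula for $\prod_k\lambda_k/\mu_k$, whose value is zero in the critical case, corresponds to the necessity of \eqref{crit} in finite rank. Bercovici, Li and Timotin \cite{BLT} characterize the eigenvalue lists of sums of compact operators, but these lists do not record the kernels. Conditions (B) and (C) arise precisely because the kernels are prescribed.

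Two features of Theorem \ref{Thm_abstract} have no counterpart in rank one. First, for $m\geq2$ the positive eigenvalues need not determine the multiplicity of zero, as Corollary \ref{Cor_theta} shows. Second, for $m=\infty$ the divergence of $\sum_k(1-\lambda_k/\mu_k)$ is no longer sufficient. In Remark \ref{Rem_examples}(b) the terms of this series are comparable to $\theta_k/k$, so it diverges, and yet the sequence does not occur.

\end{document}
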